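# Optimal learning with an unknown correlation structure: the price of aggregating a dictionary of kernels

Claude

*Autonomous unpublished manuscript*

**Abstract** We study ranking and selection under a centered Gaussian prior whose covariance is an unknown combination of $L$ known kernels. The benchmark is the Bayes-optimal policy that knows the covariance and makes $N$ measurements. For Gaussian noise of unit variance, prior standard deviations at most $N$, and $2\le L\le N$, we construct a single policy that comes within $N^{-1/2}$ of this benchmark for every choice of weights, using $N\exp(O(\sqrt{\log L\log N}))$ measurements. The kernels are arbitrary, and the bound does not depend on the number of alternatives. For large $N$ and $(\log N)^4\le L\le N$, we prove that the exponent is optimal up to a constant factor, in the worst case over dictionaries and finite sets of alternatives. In this worst case, $N^{1+o(1)}$ measurements suffice exactly when $L=N^{o(1)}$, and no overhead polynomial in $L$ and $\log N$ is possible. These results concern the number of measurements. The policy is not computationally efficient.

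**Keywords** Bayesian global optimization · Ranking and selection · Kernel aggregation · Oracle inequality

## 1 Introduction

We study how to find the best of finitely many alternatives from noisy and expensive measurements. When the values of the alternatives are correlated, each measurement is informative about many of them, and a policy that knows the covariance can exploit this. In applications the covariance is rarely known. We ask how many more measurements are then needed to do as well as the best policy that knows it.

The question comes from Barut and Powell [4], who handle an unknown correlation structure by aggregating a dictionary of kernel estimators inside a knowledge gradient policy. They prove that their policy finds the best alternative in the limit. At finite budgets they compare it numerically with the correlated knowledge gradient [8], which is given the true covariance and performs better. To determine how much of such a gap is unavoidable, we place the dictionary in the prior. The covariance is $\sum_{j=1}^L\theta_j\Sigma_j$, with known kernels $\Sigma_j$ and unknown weights $\theta_j\ge0$. This model covers the following situations:

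- *Unknown bandwidths.* The dictionary has one kernel for each length scale.
- *Heteroscedastic covariances.* It has one kernel for each pair of a region and a length scale, so that smoothness can vary across the domain.
- *Hierarchical or additive beliefs.* It has one kernel for each level of aggregation, in the spirit of [15], or for each group of interacting variables.

For estimation, the price of a dictionary is well understood. Competing with the best linear combination of $L$ regression estimates adds a squared error of order $L/n$ with $n$ observations [12,23]. Optimization is different, because the weights also determine where to measure.

Most guarantees for Bayesian optimization with an unknown kernel are regret bounds for particular algorithms. Unknown hyperparameters are treated in [5,24,25,27], finite libraries of priors or kernels in [13,18,28], and unknown smoothness in [10]. These bounds are stated in terms of information gain or smoothness, and they do not compare with the actual Bayes-optimal value at a given budget. Moreover, a dictionary already generates up to $2^L$ priors with zero-one weights. Another line of work estimates the prior from many earlier problems [20,26], whereas we have a single draw from it. Merging of opinions [6] and kriging with an incorrect covariance [21] show that predictions can agree even when priors do not. Our upper bound rests on a finite-sample version of this idea that is uniform over adaptive experiments.

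Our contributions are the following: (1) For every dictionary with $2\le L\le N$, and prior standard deviations at most $N$ times that of the noise, a budget factor $\exp(O(\sqrt{\log L\log N}))$ suffices to match the Bayes-optimal policy up to $N^{-1/2}$ noise standard deviations. (2) For large $N$ and $(\log N)^4\le L\le N$, a factor $\exp(\Omega(\sqrt{\log L\log N}))$ is necessary for some dictionary on a large finite set. (3) The upper bound extends to all scale mixtures of Gaussian kernels, in any dimension, when the number of points and their aspect ratio are quasi-polynomial in $N$.

Section 2 gives the model. Sections 3 and 4 describe the estimation procedure and the measurement decisions. The upper bound is in Sect. 5, the lower bound in Sect. 6 and the extension in Sect. 7. Section 8 concludes, and Sect. 9 proves the supporting propositions and lemmas.

## 2 Model

Let $\mathcal X$ be a set of $M$ alternatives with values $\mu\sim\mathcal N(0,\Sigma)$. At step $t$ a policy chooses $x_t$, using the past and possibly independent randomization, and observes
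$$y_t=\mu_{x_t}+\varepsilon_t .$$
The errors are independent standard normal variables. Any known common noise variance can be reduced to this case by scaling. After its last measurement the policy selects an alternative $\hat x$. We write
$$F(\pi,\Sigma)=\mathbb E^\pi\mu_{\hat x},\qquad F^*(N,\Sigma)=\sup_\pi F(\pi,\Sigma),$$
where the supremum is over policies with $N$ measurements, which may depend on $\Sigma$.

**Assumption 1** The covariance belongs to the known set
$$\mathcal C=\{\Sigma\in\mathcal V:\ \Sigma\succeq0,\ \Sigma_{xx}\le\sigma^2\text{ for all }x\},$$
where $\sigma\ge1$, $L\ge2$, and $\mathcal V$ is a linear space of symmetric matrices of dimension at most $L$.

For a dictionary, $\mathcal V$ is the span of its kernels. We say that $\pi$ *matches $N$ measurements* on a class of covariances if every $\Sigma$ in the class satisfies
$$F(\pi,\Sigma)\ge F^*(N,\Sigma)-N^{-1/2}.\tag{1}$$
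Equivalently, the expected opportunity cost of $\pi$ exceeds the Bayes-optimal one by at most $N^{-1/2}$.

The tolerance in (1) can be reduced by increasing $N$, but it cannot be removed. To see this, take two alternatives with $\mu=Z(1+as,1-as)/2$, where $Z$ is standard normal and $s=\pm1$. As $a\to0$, one measurement earns order $a$ if $s$ is known. Without that knowledge, $T$ measurements earn $O(a^2\sqrt T)$ on average over $s$.

A *design* is a finite sequence $S=(x_1,\dots,x_n)$, and $SS'$ denotes concatenation. Put $\Sigma_S=(\Sigma_{x_ix_j})_{i,j}$ and $A_S(\Sigma)=\Sigma_S+I$. Under any policy, the conditional law of the next observation is the same as if the realized design had been fixed in advance. In particular the standardized prediction errors $z_t$, called the *innovations*, are independent standard normal variables.

We use $\|\cdot\|$ for Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. When we optimize a bounded criterion over policies, it suffices to use the countable family of deterministic policies that read new observations through finite rational partitions. Near-maximizers can therefore be chosen measurably.

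## 3 Estimation of the correlation structure

One draw of $\mu$ need not identify $\Sigma$. For example, it gives only one sample of a rank-one component. We instead learn the predictive law of every sufficiently short future experiment. The policy has four stages, and this section describes the first two.

Fix a total budget $T\ge3$ and an integer $r\ge1$, and put
$$\ell=\log(T\sigma),\qquad \delta=e^{-4\ell},\qquad D=\ell\binom{L+r}{r}e^{\ell/r}.$$
We assume that $T\ge ND^{C_0}$. A quantity is *moderate* if it is at most $D^C$ for an absolute constant $C$. Thus $L$, $r$ and $\ell$ are moderate. We also set
$$J_1=\lceil18L\ell\rceil,\qquad \beta=(48L^3J_1)^2,\qquad \rho=\tfrac12e^{-5\ell/r},\qquad \gamma=D^{-C_1}.$$
The absolute constant $C_1$ is chosen large after all constants that do not depend on $\gamma$. The constant $C_0$ is chosen last, so that every moderate quantity we use is at most $T$.

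Three horizons $T_1\ge T_2\ge T_3$ are fixed in (8) below. The policy halts if its next block of measurements would exceed the budget. All iteration counts are proved for the run up to such a halt, and they will show that it never occurs.

### 3.1 Localizing the covariance

Given a reference covariance $\bar\Sigma$, let $R_S$ be the lower triangular Cholesky factor of $A_S(\bar\Sigma)$. Define
$$\xi=R_S^{-1}y,\qquad B_S(\Delta)=R_S^{-1}\Delta_SR_S^{-\top},\qquad Q_S(\Delta)=\|B_S(\Delta)\|_F^2 .$$
For a fixed design, $\xi\sim\mathcal N(0,I+B_S(\Sigma-\bar\Sigma))$. Extending $S$ leaves the existing entries of $\xi$ and $B_S$ unchanged.

We may assume that $\mathcal C$ spans $\mathcal V\ne\{0\}$. By John's ellipsoid theorem there is a quadratic form $Q_*$ on $\mathcal V$ with
$$\max_{x,x'}\Delta_{xx'}^2/L\ \le\ 4\sigma^4Q_*(\Delta)\ \le\ \max_{x,x'}\Delta_{xx'}^2 .$$
Put $Q_S^+=Q_S+Q_*$.

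**Stage 1** is a center-of-gravity method [11,17]. Start with $\mathcal D=\mathcal C$ and the empty design. Repeat the following round at most $J_1$ times, breaking ties by fixed rules.

1. Let $\bar\Sigma$ be the centroid of $\mathcal D$.
2. While some design $S'$ of length at most $T_1$ violates $Q^+_{SS'}\preceq\big(1+\frac{\gamma}{L(\beta+1)}\big)Q^+_S$, measure $S'$ and replace $S$ by $SS'$.
3. Let $\Delta^*$ maximize $Q_S$ over $\mathcal D-\bar\Sigma$. If $Q_S(\Delta^*)\le\beta$, stop.
4. Otherwise put $H=B_S(\Delta^*)/Q_S(\Delta^*)$ and $h(\Sigma')=\operatorname{tr}(HB_S(\Sigma'-\bar\Sigma))$. If $\hat h=\xi^\top H\xi-\operatorname{tr}H\le0$, intersect $\mathcal D$ with $\{h\le1/(2L^2)\}$. If not, intersect it with $\{h\ge-1/(2L^2)\}$.

**Proposition 1** *Step 2 appends at most $8L^2(\beta+1)\ell/\gamma$ designs in each round. With probability at least $1-\delta$, Stage 1 stops at step 3 with $\Sigma\in\mathcal D$.*

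A nonnegative affine function on a convex body of dimension at most $L$ is at most $L+1$ times its value at the centroid. Hence $\Sigma'\preceq(L+1)\bar\Sigma$ for all $\Sigma'\in\mathcal D$. Also $A_S(\Sigma')\succeq I$ and $A_S(\bar\Sigma)\preceq(1+T\sigma^2)I$. In every round we therefore have
$$e^{-2\ell}I\preceq I+B_S(\Sigma'-\bar\Sigma)\preceq(L+1)I\qquad(\Sigma'\in\mathcal D,\ |S|\le T).\tag{2}$$

Suppose Stage 1 stops with design $S_1$, and freeze $\mathcal D$ and $\bar\Sigma$. Choose a $Q^+_{S_1}$-orthogonal basis $(\Delta_j)$ of $\mathcal V$ with $Q^+_{S_1}(\Delta_j)=\beta+1$. Every element of $\mathcal D$ has the form $\bar\Sigma+\sum_jw_j\Delta_j$ with $\|w\|\le1$, and we identify it with $w$. Write $B_j=B_S(\Delta_j)$. By step 2, whenever $S$ extends $S_1$ by at most $T_1$ points,
$$\text{the squares of all new entries of all the }B_j\text{ sum to at most }\gamma.\tag{3}$$

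### 3.2 Ill-conditioned directions

Property (3) does not make the reference a good predictor. The true variance may be much smaller than the reference variance in a few directions, and conditioning on those directions amplifies small covariances. We now isolate them.

On the design $S_1$, let $U$ be spanned by the eigenvectors of $\sum_jB_j^2$ with eigenvalues above $\rho^2/4$. Taking the trace shows that
$$k=\dim U\le\bar k:=4L(\beta+1)/\rho^2,$$
which is moderate. Rotate the first $|S_1|$ coordinates and write $\xi=(u,v)$, where $u\in\mathbb R^k$ is the component in $U$. All later coordinates belong to $v$. If $k=0$, terms involving $u$ are omitted.

For a fixed design, $v$ has covariance $I+E(w)$, where $E(w)=\sum_jw_jE_j$ and $E_j$ is the corresponding block of $B_j$. Since $\gamma\le\rho^2/4$, the definition of $U$ and (3) give
$$\sum_j\|E_ja\|^2\le\rho^2\|a\|^2\ \text{ for all }a,\qquad\text{and hence}\qquad\|E(w)\|\le\rho .\tag{4}$$
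Let $V_S(w)=\operatorname{Cov}_w(u\mid v)$, computed for the fixed design $S$.

**Stage 2** proceeds as follows. While there are $w\in\mathcal D$ and a design $S'$ of length at most $T_2$ that violate $V_{SS'}(w)\succeq(1-\gamma)V_S(w)$, measure $S'$ and replace $S$ by $SS'$.

**Proposition 2** *There is a moderate integer $J_2$, independent of the data and the horizons, such that Stage 2 appends at most $J_2$ designs whenever $T_1\ge(J_2+1)T_2$.*

Thus a moderate number of designs serves all the covariances in $\mathcal D$ at once.

### 3.3 A linear model for later measurements

Index the measurements after Stage 2 by $t=1,\dots,T_2$. Let $v_{<t}$ contain all coordinates of $v$ that precede $v_t$, including those of Stages 1 and 2. Let $E^{<t}$ be the corresponding principal block of $E$, and let $E^{(t)}$ be row $t$ restricted to those coordinates. Define $\phi_t$ by the polynomial identity
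$$\sum_{i=0}^{r-1}E^{(t)}(w)\big(-E^{<t}(w)\big)^iv_{<t}=\langle\psi(w),\phi_t\rangle,\qquad \psi(w)=(w,w^{\otimes2},\dots,w^{\otimes r}).\tag{5}$$
Here $\phi_t$ is a tuple of symmetric tensors, so it lies in a space of dimension at most $D$. It is known before $v_t$ is observed, and $\|\psi(w)\|^2\le r$.

The part of $\phi_t$ of degree $i+1$ is the symmetrization of the tensor with entries $\pm E^{(t)}_{j_0}E^{<t}_{j_1}\cdots E^{<t}_{j_i}v_{<t}$. By (4), its squared norm is at most $\rho^{2i}\|v\|^2\sum_j\|E_j^{(t)}\|^2$. For a fixed design the map $v\mapsto(\phi_t)_t$ is linear, and (3) gives
$$\sum_t\|\phi_t\|^2\le2\gamma\|v\|^2 .\tag{6}$$

For any vector $\psi$, let $P_\psi$ be the law of the later measurements under the regression model
$$v_t=\langle\psi,\phi_t\rangle+z_t,\qquad z_t\ \text{independent }\mathcal N(0,1).\tag{7}$$
The observation $y_t$ is recovered from $v_t$ and the past. We write $P\approx P'$ if, for an absolute constant $C$ and all events $A$,
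$$P(A)\le C(P'(A)+\delta)\quad\text{and}\quad P'(A)\le C(P(A)+\delta).$$

**Proposition 3** *There is an event $\mathcal G$, determined by Stages 1 and 2 and of probability at least $1-3\delta$, on which the following holds. Stage 1 stops, $\Sigma$ corresponds to some $w\in\mathcal D$, and $\|v\|\le T/4$ at the end of Stage 2. Moreover, for every policy for the next $T_2$ measurements, their true conditional law $P$ satisfies $P\approx P_{\psi(w)}$.*

## 4 Measurement decision

### 4.1 Exploration

Put
$$\eta=c_1/\ell,\qquad \chi=\sqrt r+\sqrt{2D\ell+8\ell},\qquad \tau=\eta^2/(4\chi^2),\qquad J_3=\lceil32D\ell/\tau\rceil,$$
where $c_1\le1$ is the absolute constant of Lemma 2 in Sect. 9.5.

**Stage 3** maintains the ridge estimate $\hat\psi=G^{-1}\sum_t\phi_tv_t$, where $G=I+\sum_t\phi_t\phi_t^\top$ and the sums run over the measurements of this stage. For a policy for the next $T_3$ measurements, let $Y=\sum_t\phi_t^\top G^{-1}\phi_t$, summed over those measurements with $G$ held fixed. If some policy has $P_{\hat\psi}(Y>\tau)>1/2$ given the history, run it, update $G$ and $\hat\psi$, and repeat. Stop when there is no such policy, or after $J_3$ rounds.

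**Proposition 4** *Suppose $\mathcal G$ holds, $T_2\ge(J_3+1)T_3$, and Stage 3 is run under $P_\psi$ with $\psi=\psi(w)$. With probability $1-O(\delta)$ it ends at a history given which $P_\psi\approx P_{\hat\psi}$ for every policy for the next $T_3$ measurements.*

### 4.2 Value of information over blocks of measurements

**Stage 4** freezes $\hat\psi$ and applies a knowledge gradient type of rule to whole blocks. It has $J_4=\lceil C_2\ell\rceil$ rounds, where $C_2$ is an absolute constant. In round $j$ it makes $N$ adaptive measurements, nominates an alternative, and measures the nominee $n_0=\lceil8N\log J_4\rceil$ more times.

Let $\bar y_j$ be the average of these $n_0$ observations, and let $\tilde y_j$ be $\bar y_j$ clipped to $[-\sigma^2T^2,\sigma^2T^2]$. Put $m_0=-\sigma^2T^2$ and $m_j=\max(m_{j-1},\tilde y_j)$. The policy for round $j$ is chosen to maximize, to within $\delta$, the conditional expectation of $m_j-m_{j-1}$ under $P_{\hat\psi}$. The final selection is the nominee with the largest $\bar y_j$.

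If Stage 1 fails to stop, we skip Stages 2 and 3 and use arbitrary nominees. The horizons are
$$T_3=J_4(N+n_0),\qquad T_2=(J_3+1)T_3,\qquad T_1=(J_2+1)T_2.\tag{8}$$

## 5 Upper bound

**Theorem 1** *There is an absolute constant $C_0$ with the following property. Under Assumption 1, let $T\ge3$ and $\ell=\log(T\sigma)$. If, for some integer $r\ge1$,*
$$T\ge N\left(\ell\binom{L+r}{r}e^{\ell/r}\right)^{C_0},$$
*then the policy of Sects. 3 and 4 makes at most $T$ measurements and matches $N$ measurements on $\mathcal C$.*

*Proof* By (8), $T_1/N$ is moderate. By Proposition 1, Stage 1 measures a moderate number of designs of length at most $T_1$. The other stages together make at most $T_1$ measurements. For large $C_0$, the total plus one further block is at most $ND^{C_0}\le T$, so the budget never forces a halt.

Fix $\Sigma\in\mathcal C$ and any policy $\pi^*$ with $N$ measurements. For each $j$, consider a comparison policy that follows ours until round $j$ of Stage 4 begins. It then runs $\pi^*$ afresh, ignoring the earlier data, and measures the selection of $\pi^*$ another $n_0$ times. Let $\bar y^*$ and $\tilde y^*$ be the resulting average and its clipped value. The fresh noise is independent of $\mu$, so their laws do not depend on $j$, and $\mathbb E\bar y^*=F(\pi^*,\Sigma)$. Put
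$$I_j=m_j-m_{j-1},\qquad I_j^*=(\tilde y^*-m_{j-1})_+ .$$
Both lie in $[0,2\sigma^2T^2]$.

Let $P'$ agree with the true law $P$ during Stages 1 and 2, and also afterwards if $\mathcal G$ fails. On $\mathcal G$, let it follow $P_{\psi(w)}$ in Stage 3 and $P_{\hat\psi}$ in Stage 4. Propositions 3 and 4 give $P\approx P'$, both for our policy and for the comparison policy.

Since $\delta\sigma^2T^2\le T^{-2}$, the rule of Stage 4 gives $\mathbb E'I_j\ge\mathbb E'I_j^*-O(T^{-2})$. Integrating the relation $P\approx P'$ over the level sets of $I_j$ and $I_j^*$, we obtain an absolute constant $c\in(0,1)$ such that
$$\mathbb EI_j\ge c\,\mathbb EI_j^*-O(T^{-2})\ge c\,(\mathbb E\tilde y^*-\mathbb Em_{j-1})-O(T^{-2}).$$
Therefore
$$\mathbb E\tilde y^*-\mathbb Em_j\le(1-c)(\mathbb E\tilde y^*-\mathbb Em_{j-1})+O(T^{-2}).$$
This is the familiar recursion for greedy maximization [16]. The initial gap is at most $2e^{2\ell}$, so $C_2=4/c$ gives $\mathbb Em_{J_4}\ge\mathbb E\tilde y^*-O(T^{-2})$.

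Each observation is the inner product of the innovation vector with a row of a Cholesky factor, and that row has squared norm at most $\sigma^2+1$. Thus $\mathbb E\max_ty_t^2\le2\sigma^2T$ under any policy with at most $T$ measurements. Clipping therefore changes $\mathbb E\bar y^*$ and $\mathbb E\max_j\bar y_j$ by $O(1/T)$.

Finally, the noise in each $\bar y_j$ is $\mathcal N(0,1/n_0)$, so
$$F(\pi,\Sigma)\ge\mathbb E\max_j\bar y_j-\sqrt{2\log J_4/n_0}\ge F(\pi^*,\Sigma)-O(1/T)-\tfrac12N^{-1/2}.$$
For large $C_0$ the $O(1/T)$ term is at most $\frac12N^{-1/2}$. Taking the supremum over $\pi^*$ proves (1). □

**Corollary 1** *There is an absolute constant $C$ such that, under Assumption 1 with $L\le N$ and $\sigma\le N$, some policy with at most*
$$N\exp\big(C\sqrt{\log L\,\log N}\big)$$
*measurements matches $N$ measurements on $\mathcal C$. If $L\le\log N$, then $N(\log N)^{CL}$ measurements also suffice.*

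*Proof* Let $T$ be the integer part of the first budget, so that $\log L\le\ell\le(C+2)\log N$. With $r=\lceil\sqrt{\ell/\log L}\rceil$,
$$\log D\le\log\ell+r\log(L+1)+\ell/r=O\big(\sqrt{(C+2)\log L\log N}\big).$$
Theorem 1 applies once $C$ is large. For the second budget take $r=\lceil\ell\rceil$. Then $D\le e\ell(\ell+2)^L$ and $\ell+2\le(C+4)(\log N)^2$, and the theorem again applies for large $C$. □

## 6 Lower bound

The exponent in Corollary 1 comes from balancing the number of monomials of degree $r$ against $e^{\ell/r}$. We now show that no policy can improve its order. The notation of this section is independent of Sects. 3 and 4.

**Theorem 2** *There are absolute constants $c>0$ and $N_0$ such that, for $N\ge N_0$ and $(\log N)^4\le L\le N$, some finite set $\mathcal X$ and some dictionary of $L$ positive semidefinite kernels have the following property. No policy with at most*
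$$N\exp\big(c\sqrt{\log L\,\log N}\big)$$
*measurements matches $N$ measurements on the zero-one combinations of the kernels whose variances are at most 1.*

In the construction, the weights encode a hidden vector $s$. Although the covariance is linear in the weights, conditioning produces a polynomial of high degree in $s$. Knowing $s$ then reveals the value of one quantity among many that are expensive to measure.

*Proof* All $o(\cdot)$ terms refer to $N\to\infty$, uniformly in $L$. Put
$$m=\big\lfloor\min(L/2,N^{1/10000})\big\rfloor,\qquad d=\big\lfloor\tfrac16\sqrt{\log N/\log m}\big\rfloor,\qquad k=\lceil4d\log m\rceil,$$
$$n=2km^d,\qquad\alpha=n^{-2},\qquad\kappa=N^{-1/2},\qquad K=m^{d/4},\qquad\Lambda=2n\alpha^{-d}.$$
For large $N$ we have $d\ge16$, $m\ge(\log N)^4/3$, $k\le m$ and $n\le m^{2d}$. It follows that
$$\Lambda^2n\le4m^{9d^2}\le4N^{1/4},\qquad dk\log n=O\big((\log N)^{3/2}(\log m)^{1/2}\big)=o(\sqrt m).\tag{9}$$
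Also $\log K\ge c\sqrt{\log L\log N}$ for an absolute $c>0$. It therefore suffices to rule out policies with at most $KN$ measurements.

*The latent variables.* By Hoeffding's inequality and a union bound over pairs, there is a set $\mathcal A\subset\{\pm m^{-1/2}\}^m$ of size $\lfloor e^{\sqrt m/4}\rfloor$ whose distinct elements satisfy $|\langle a,a'\rangle|\le m^{-1/4}$. Thus $|\langle a,a'\rangle|^d\le1/K$.

Let $H_i=\mathbb R^k\otimes(\mathbb R^m)^{\otimes i}$ for $0\le i\le d$. These spaces have total dimension at most $n$. Let $C_a:H_i\to H_{i-1}$ contract the last index with $a$, so that $C_aC_{a'}^\top=\langle a,a'\rangle I$. Take independent standard normal vectors $\xi_i\in H_i$ for $1\le i\le d$, and let $\xi_0=0$. Given $s\in\mathcal A$, define
$$Y_i=\xi_i-\alpha C_s\xi_{i+1},\qquad Y=(Y_0,\dots,Y_{d-1}),\qquad\zeta=\xi_d,\qquad Z_a=C_a^d\zeta .$$
The linear map $W_aY=-\alpha^{-d}\sum_{i<d}\alpha^iC_a^iY_i$ has norm at most $2\alpha^{-d}$. For $a=s$ the sum telescopes, and
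$$W_sY=Z_s.\tag{10}$$

*The alternatives.* Let $\mathcal P$ be a finite $N^{-1}$-net of the unit sphere in the space of $Y$ that contains the coordinate vectors. Let $g_a(p)$ be the projection of $nW_ap$ onto the unit ball of $\mathbb R^k$. This map is $\Lambda$-Lipschitz. Put $g_\emptyset=0$ and $Z_\emptyset=0$. On $\mathcal X=\mathcal P\times(\mathcal A\cup\{\emptyset\})$ define
$$\mu_{(p,a)}=\tfrac12\langle p,Y\rangle+\kappa\langle g_a(p),Z_a\rangle .$$
Each value has standard deviation at most $(1+\alpha)/2+\kappa\le1$.

The vector $\mu$ is a linear function of $(Y,\zeta)$ that does not involve $s$. Group the coordinates of $\xi_1,\dots,\xi_d$ by their last index $j\le m$. The groups are independent, and the contribution of group $j$ to $(Y,\zeta)$ depends on $s$ only through $s_j$. Hence the covariance of $\mu$ is $\Sigma(s)=\sum_j\Sigma_{j,\operatorname{sign}s_j}$ for $2m\le L$ fixed kernels. We pad the dictionary with zero matrices.

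With $p^*=Y/\|Y\|$ we have
$$\mu_{(p,a)}=\tfrac12\|Y\|-\tfrac14\|Y\|\,\|p-p^*\|^2+\kappa\langle g_a(p),Z_a\rangle.\tag{11}$$
The first two terms act as a spherical scoring rule [9] and force $p$ to be close to $p^*$. Write $R_a=\langle g_a(p^*),Z_a\rangle$. Since $Y_{d-1}$ has covariance $(1+\alpha^2)I$, we have $\mathbb E\|Y\|^{-2}\le1$.

*A policy that knows $s$.* Measure $(p,\emptyset)$ a total of $\lfloor N/n\rfloor$ times for each coordinate vector $p$. This gives an estimate $\hat Y$ whose error is independent of $(Y,\zeta)$ and has $\mathbb E\|\hat Y-Y\|^2\le8n^2/N$. Select $(p,s)$, with $p\in\mathcal P$ nearest to $\hat Y/\|\hat Y\|$. Then
$$\|p-p^*\|\le2\|\hat Y-Y\|/\|Y\|+1/N.$$
By (9) and (11), using $p$ in place of $p^*$ costs $O(n^2/N+\kappa\Lambda n\sqrt{k/N})=o(\kappa)$ in expectation. By (10), $R_s\ge\|Z_s\|-\|Y\|/n$. Since $Z_s\sim\mathcal N(0,I_k)$, for large $N$ we get
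$$F^*(N,\Sigma(s))\ge\tfrac12\mathbb E\|Y\|+\kappa(\sqrt k-2).\tag{12}$$

*A policy that does not know $s$.* Let $s$ be uniform on $\mathcal A$, and let a policy with at most $KN$ measurements select $(\hat p,\hat a)$. The last term of (11) is at most $\kappa R_a+\kappa\Lambda\|\zeta\|\|p-p^*\|$. Maximizing over $\|p-p^*\|$ gives
$$\mu_{(p,a)}\le\tfrac12\|Y\|+\kappa R_a+\kappa^2\Lambda^2\|\zeta\|^2/\|Y\|.$$
By (9), the last term has expectation $O(\kappa^2\Lambda^2n)=o(\kappa)$. Since $k\to\infty$, comparison with the average of (12) over $s$ proves the theorem once we show that
$$\mathbb ER_{\hat a}\le\tfrac12\sqrt k+o(1).\tag{13}$$
We prove (13) even when $Y$ is revealed to the policy. Its observations then reduce to $\kappa\langle g_t,Z_{a_t}\rangle+\varepsilon_t$, with $\|g_t\|\le1$.

*Step 1: simplifying the law.* Given $s$, $\zeta$ and $Y_{i+1},\dots,Y_{d-1}$, the vector $Y_i$ with $i\ge1$ is $\mathcal N(-\alpha C_s\xi_{i+1},I)$. By the chain rule, the law of $(Y_1,\dots,Y_{d-1},\zeta)$ has relative entropy at most $\alpha^2n/2$ with respect to the standard normal law. Replace it by the standard normal law, and continue to determine $Y_0$ by (10). Since $|R_{\hat a}|\le\|\zeta\|$, the Pinsker and Cauchy–Schwarz inequalities show that $\mathbb ER_{\hat a}$ changes by $O(\alpha^{1/2}n^{3/4})=o(1)$. We use the new law from now on.

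*Step 2: $Y$ does not identify $s$.* Now $Y_1,\dots,Y_{d-1}$ are independent of $s$. Given them and $s$, the vector $Y_0$ has density at most $(2\pi)^{-k/2}\alpha^{-dk}$. Also $\mathbb P(\|Y_0\|>1)\le\mathbb E\|Y_0\|^2\le2k\alpha^2$. Let $f\ge0$ satisfy $\sum_{a\in\mathcal A}f(a,Y)\le1$. Integrating over the ball $\|Y_0\|\le1$, whose volume is at most $2^k$, and using (9), we obtain
$$\mathbb Ef(s,Y)\le2k\alpha^2+\alpha^{-dk}/|\mathcal A|\le K^{-2}.\tag{14}$$

*Step 3: resampling $Z_s$.* Draw a fresh $Z'\sim\mathcal N(0,I_k)$ and put
$$\zeta'=\zeta+(C_s^d)^\top(Z'-Z_s).$$
Then $\zeta'$ is standard normal and independent of $(s,Y)$. This change moves $Z_a$ by $\langle a,s\rangle^d(Z'-Z_s)$. Let $R'_a$ be defined as $R_a$, with $\zeta'$ in place of $\zeta$.

Run the policy on $(Y,\zeta')$. Let $\hat a'$ be its selection and put $\nu(a)=\kappa^2\#\{t:a_t=a\}$, so that $\sum_a\nu(a)\le K$. Given $Y$, this run is independent of $s$. Hence (14) gives $\mathbb P(\hat a'=s)\le K^{-2}$ and $\mathbb E\nu(s)\le1/K$.

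Conditionally on $(s,Y,\zeta,Z')$, the relative entropy of this run with respect to the original run is at most
$$\tfrac12\|Z'-Z_s\|^2\big(\mathbb E[\nu(s)\mid s,Y,\zeta,Z']+1/K\big).$$
The conditional total variation distance thus has mean at most $\sqrt{k/K}$. We also have $\mathbb E\max_a\|Z_a\|^2=O(k+\log|\mathcal A|)=O(m)$ and $K\ge m^4$. By Cauchy–Schwarz,
$$|\mathbb ER_{\hat a}-\mathbb ER_{\hat a'}|=O\big(m^{1/2}(k/K)^{1/4}\big)=o(1),\qquad\mathbb E|R_{\hat a'}-R'_{\hat a'}|\le2\sqrt k/K=o(1).$$

*Step 4: the resampled problem.* Condition on $Y$. Then $R'_a=\langle h_a,\zeta'\rangle$ for a vector $h_a$ of norm at most 1. The posterior mean of $R'_a$ is a martingale that starts at 0 and has conditionally Gaussian increments. If $I+\Omega_t$ is the posterior precision of $\zeta'$, the conditional variances of these increments sum to
$$h_a^\top\big(I-(I+\Omega_t)^{-1}\big)h_a\le\min(1,h_a^\top\Omega_th_a)\le\min\big(1,\nu_t(a)+1/K\big),$$
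where $\nu_t$ is $\nu$ counted up to time $t$.

Split each martingale at the first time that $\nu_t(a)\ge1/m$, or at the end of the run if there is no such time. The first part is sub-Gaussian with variance proxy $1/m+\kappa^2+1/K\le3/m$. The maximum of the first parts and 0 therefore has expectation at most $\sqrt{6\log(|\mathcal A|+1)/m}=o(1)$.

At most $Km$ elements of $\mathcal A$ reach the threshold. The $i$th to do so is identified at a stopping time, so its second part is sub-Gaussian with variance proxy 1. Consequently
$$\mathbb ER'_{\hat a'}\le\sqrt{2\log(Km+1)}+o(1)\le\sqrt{d\log m}+o(1)\le\tfrac12\sqrt k+o(1).$$
Together with Steps 1 and 3, this proves (13). □

Let $\Gamma(N,L)$ be the smallest factor such that, for every finite $\mathcal X$ and every dictionary of $L$ kernels, some policy with at most $N\Gamma(N,L)$ measurements matches $N$ measurements on all nonnegative combinations with variances at most 1. Corollary 1 and Theorem 2 give the following.

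**Corollary 2** *For $N\ge N_0$ and $(\log N)^4\le L\le N$,*
$$\Gamma(N,L)=\exp\Big(\Theta\big(\sqrt{\log L\,\log N}\big)\Big).$$
*For $2\le L\le N$ and $N\to\infty$, we have $\Gamma(N,L)=N^{o(1)}$ if and only if $L=N^{o(1)}$.*

## 7 Extension to non-parametric covariances

We next drop the finite dictionary and consider all covariances of the form
$$\Sigma_{xx'}=\int_{[0,\infty)}e^{-t\|x-x'\|^2}\,\nu(dt)+\nu_0\mathbf 1_{\{x=x'\}},\tag{15}$$
where $\nu$ is an unknown finite measure and $\nu_0\ge0$. By Schoenberg's theorem [19], this class contains every continuous isotropic covariance function that is valid in all dimensions. Examples are the Matérn, rational quadratic and squared exponential covariances with any parameters, and all their sums.

**Corollary 3** *Fix $b\ge1$. Let $\mathcal X$ consist of $M$ points in a Euclidean space of any dimension, with squared distances between distinct points in $[1,A]$. Suppose that $\log M$ and $\log A$ are at most $(\log N)^b$. For $N\ge N_0(b)$, one policy with at most $N\exp(C_b\sqrt{\log N\log\log N})$ measurements satisfies*
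$$F(\pi,\Sigma)\ge F^*(N,\Sigma)-2N^{-1/2}$$
*for every covariance (15) with variances at most $N$.*

*Proof* The function $z\mapsto\int e^{-tz}\nu(dt)$ is analytic and bounded by $N$ in the open right half-plane. By Cauchy's estimates, its Taylor polynomial of degree below $q$ about the midpoint of $[2^i,2^{i+1})$ has error at most $\iota=2N3^{-q}$ on that interval.

Let $\mathcal V$ consist of the matrices with constant diagonal whose off-diagonal entries are, on each of these intervals, a polynomial of degree below $q$ in the squared distance. Its dimension is at most $1+q(1+\log_2A)$. Replace the off-diagonal entries of $\Sigma$ by their Taylor approximations and add $M\iota I$. This gives $\Sigma'\in\mathcal V$ with $\Sigma'\succeq\Sigma$ and $\operatorname{tr}(\Sigma'-\Sigma)=M^2\iota$.

We can thus write $\mu'=\mu+g\sim\mathcal N(0,\Sigma')$, with $g$ independent of $\mu$ and $\mathbb E\|g\|^2=M^2\iota$. For any policy with at most $N^2$ measurements, Pinsker's inequality applied conditionally on $(\mu,g)$ gives
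$$|F(\pi,\Sigma)-F(\pi,\Sigma')|\le\mathbb E\big[\|g\|(1+N\|\mu\|)\big]\le M\sqrt\iota\,\big(1+N\sqrt{MN}\big).$$
This is at most $\frac12N^{-1/2}$ for some $q=O(\log(MN))$. Now apply Corollary 1 to $\Sigma'$, with $\sigma=N$ and $L=O((\log N)^{2b})$. □

## 8 Conclusion

We have determined, up to a constant in the exponent, the worst-case number of measurements that compensates for not knowing the weights of a kernel dictionary, for $(\log N)^4\le L\le N$. The benchmark is the Bayes-optimal policy itself. The upper bound therefore also holds against every other policy that is given the covariance, including the correlated knowledge gradient.

There are two main limitations. First, our policy optimizes over designs and over adaptive policies, and its constants are large. We do not show that a one-step rule such as that of [4] achieves the same guarantee. Second, the lower bound uses a very large set of alternatives, for which $\log M$ exceeds the overhead itself. It remains open whether an overhead polynomial in $L$, $\log N$ and $\log M$ is possible.

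## 9 Proofs

We use the following standard bound, obtained by diagonalization as in [7, Sect. 2.4 and Example 2.12]. For a standard normal vector $z$, a symmetric matrix $A$ and $x>0$,
$$\mathbb P\big(z^\top Az-\operatorname{tr}A>2\|A\|_F\sqrt x+2\|A\|x\big)\le e^{-x}.\tag{16}$$
In particular, a chi-square variable with $k$ degrees of freedom exceeds $2k+3x$ with probability at most $e^{-x}$.

### 9.1 Proof of Proposition 1

*Proof* Since $A_S(\bar\Sigma)\succeq I$, we have $Q_S(\Delta)\le T^2\max_{x,x'}\Delta_{xx'}^2$. Hence $Q_*\preceq Q_S^+\preceq e^{4\ell}Q_*$. Extending $S$ can only increase $Q_S^+$, and each design appended in step 2 multiplies its determinant by more than $1+\gamma/(L(\beta+1))$. This gives the first claim.

The data influence Stage 1 only through the signs of the statistics $\hat h$. For each string of fewer than $J_1$ signs, the objects $\mathcal D$, $S$ and $H$ of the next round are deterministic. Use one noise sequence for all strings, so that each string has its own fixed-design Gaussian data and the actual data are those of the realized string.

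Consider a string for which $\Sigma\in\mathcal D$ and step 4 is reached. Then $\mathbb E\hat h=h(\Sigma)$ and $\|H\|_F\le\beta^{-1/2}$. By (2) and (16) with $x=2J_1$,
$$|\hat h-h(\Sigma)|\le8(L+1)J_1\beta^{-1/2}\le1/(4L^2)$$
except with probability $2e^{-2J_1}$. There are fewer than $2^{J_1}$ strings, so this holds for all of them with probability at least $1-\delta$.

On the set $\mathcal C'=\Sigma+e^{-3\ell}(\mathcal C-\Sigma)$ we have $|h-h(\Sigma)|\le2T\sigma^2e^{-3\ell}\le1/(4L^2)$. On the event just described, every cut therefore retains $\mathcal C'$. The volume of $\mathcal C'$ is at least $e^{-3L\ell}$ times that of $\mathcal C$.

In step 4, $h$ vanishes at the centroid and has maximum 1 on $\mathcal D$. Applying the centroid inequality of Sect. 3.1 to $h-\min h$ gives $\min h\le-1/L$. By Grünbaum's theorem [11], each of $\{h>0\}$ and $\{h<0\}$ contains at least a fraction $1/e$ of $\mathcal D$. Shrink either part by the ratio $1-1/(2L)$ toward the point of $\mathcal D$ where $h$ takes its corresponding extreme value. The image has $|h|>1/(2L^2)$ and retains at least half the volume of that part.

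Every cut thus removes more than one sixth of $\mathcal D$. There can be at most $3L\ell/\log(6/5)<J_1$ cuts, so Stage 1 stops. □

### 9.2 Proof of Proposition 2

*Proof* Write $B_{uu}$ and $B_{vu}$ for the blocks of $\sum_jw_jB_j$. Then
$$V_S(w)=I+B_{uu}-B_{vu}^\top(I+E(w))^{-1}B_{vu}.$$
By (2), the eigenvalues of $V_S(w)$ lie in $[e^{-2\ell},L+1]$, and $\|B_{vu}\|\le L$. Replace the inverse by $\sum_{i<r}(-E(w))^i$. By (4), this approximates $V_S(w)$ by a matrix polynomial of degree at most $r+1$, with error at most $\iota=2L^2\rho^r\le L^2e^{-5\ell}$.

Let $S^{(i)}$ be the design after $i$ steps of Stage 2. For unit vectors $a$ and $w\in\mathcal D$, put $p_i(a,w)=a^\top V_{S^{(i)}}(w)a$. These functions decrease in $i$, and each step lowers some value by a factor of at least $1-\gamma$. All of them are within $\iota$ of one linear space of dimension at most
$$D'=\bar k^2\binom{L+r+1}{r+1},$$
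which is moderate.

The quantity $4(D'+1)L^2/\gamma$ is moderate, so $4(D'+1)\iota\le\gamma e^{-2\ell}$. Lemma 1 bounds the number of steps by $J_2=\lceil6D'\ell/\gamma\rceil$. The use of (4) is legitimate because even $J_2+1$ steps extend $S_1$ by at most $T_1$ points. □

### 9.3 Proof of Proposition 3

*Proof* All conditional moments in this proof are given by the fixed-design Gaussian formulas under the true $w$, evaluated at the realized design. Time 0 is the end of Stage 2. Put
$$V_t=\operatorname{Cov}(u\mid v_{\le t}),\qquad q_t=V_t^{-1}\big(u-\mathbb E[u\mid v_{\le t}]\big).$$

Given the signs in Stage 1, the design of Stage 2 is deterministic. For each string that stops with $\Sigma\in\mathcal D$, the variable $\|V_0^{1/2}q_0\|^2$ computed from that string's data is chi-square with $k$ degrees of freedom. By a union bound, all these variables are at most $2\bar k+6J_1$ except with probability $\delta$. Also, the innovations of Stages 1 and 2 have squared norm at most $3T$ except with probability $\delta$.

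Let $\mathcal G$ be the intersection of these two events with that of Proposition 1. By (2), $\|v\|\le\sqrt{L+1}\,\|z\|$, where $z$ is the vector of true innovations. Thus $\|v\|\le T/4$ on $\mathcal G$. Under any policy, this bound persists through the next $T_2$ measurements with conditional probability at least $1-\delta$.

Given $v_{<t}$ alone, $v_t$ has mean and variance
$$g_t=E^{(t)}(I+E^{<t})^{-1}v_{<t},\qquad s_t^2=1+E_{tt}-E^{(t)}(I+E^{<t})^{-1}E^{(t)\top}.$$
By (3)–(5),
$$s_t^2\le2,\qquad\sum_t(s_t^2-1)^2=O(\gamma),\qquad\sum_t\big(g_t-\langle\psi(w),\phi_t\rangle\big)^2\le4\rho^{2r}\gamma\|v\|^2.\tag{17}$$
The last bound is at most $\gamma$ when $\|v\|\le T$.

Put $\omega_t=(v_t-g_t)/s_t$, $b_t=\operatorname{Cov}(u,\omega_t)$ and $\alpha_t=b_t^\top V_{t-1}^{-1}b_t$. Then $V_t=V_{t-1}-b_tb_t^\top$. The stopping rule of Stage 2 gives $V_t\succeq(1-\gamma)V_0$, and so
$$\sum_tb_t^\top V_0^{-1}b_t\le k\gamma,\qquad\sum_t\alpha_t\le2k\gamma.\tag{18}$$

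Conditioning on $u$ as well gives the law of $v_t$ given the whole past, which remains valid under any policy. It is
$$v_t=g_t+s_tb_t^\top q_{t-1}+s_t\sqrt{1-\alpha_t}\,z_t.\tag{19}$$
Since $V_tq_t=V_{t-1}q_{t-1}-b_t\omega_t$, it follows that
$$q_t-q_{t-1}=-\sqrt{1-\alpha_t}\,V_t^{-1}b_tz_t .$$
By the Sherman–Morrison formula, this increment has conditional covariance $V_t^{-1}-V_{t-1}^{-1}$.

Hence $V_0^{1/2}(q_t-q_0)$ is a martingale with conditionally Gaussian increments whose covariances sum to at most $I$. Apply the exponential maximal inequality to each coordinate at level $\sqrt{10\ell}$. Except with probability $2ke^{-5\ell}\le\delta$,
$$\max_t\|V_0^{1/2}q_t\|^2\le4\bar k+12J_1+20\bar k\ell .\tag{20}$$

Now compare (19) with (7). By (17) and (18), the squared differences of the conditional variances always sum to $O(\bar k^2\gamma)$. By (17), (18) and (20), the squared differences of the conditional means sum to $O(\gamma\bar k(J_1+\bar k\ell))$ with probability at least $1-2\delta$. The factors multiplying $\gamma$ are moderate and do not depend on $\gamma$. For large $C_1$ both sums are at most $\eta^2$, and Lemma 2 applies. □

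### 9.4 Proof of Proposition 4

*Proof* For a fixed design, (6) shows that the linear map $v\mapsto(\langle\psi,\phi_t\rangle)_t$ has norm at most $\sqrt{2\gamma r}\le1/2$. Under (7), $v$ is therefore a 2-Lipschitz function of $z$. Moreover, $\|v\|\le2(T/4+\|z\|)\le T$ with probability at least $1-\delta$. On that event, $\log\det G\le2D\ell$.

For model (7) with predictable features, the self-normalized inequality [1, Theorem 2] states that, with probability at least $1-\delta$ and at all times,
$$\|G^{1/2}(\hat\psi-\psi)\|\le\|\psi\|+\sqrt{\log\det G+2\log(1/\delta)}.$$
Call a history *good* if the left side is at most $\chi$. With probability at least $1-2\delta$, the determinant bound holds and all histories of Stage 3 are good.

From a good history, every policy satisfies
$$\langle\hat\psi-\psi,\phi_t\rangle^2\le\chi^2\phi_t^\top G^{-1}\phi_t.\tag{21}$$
Since $\phi_t$ is known before $v_t$, the event $\{Y>\tau\}$ is decided by observations over which the left side of (21) sums to at most $\chi^2\tau\le1/4$. By Pinsker's inequality, its probabilities under $P_\psi$ and $P_{\hat\psi}$ differ by at most $1/4$.

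A round run from a good history thus has $Y>\tau$ with probability at least $1/4$. Such a success multiplies $\det G$ by at least $1+\tau$. While the determinant bound holds, there can be at most $4D\ell/\tau\le J_3/8$ successes. By Chernoff's bound, the probability that $J_3$ rounds are run from good histories with so few successes is at most $e^{-J_3/32}\le\delta$.

With probability at least $1-3\delta$, Stage 3 therefore ends at a good history because no policy passes its test. From that history every policy has $P_\psi(Y\le\tau)\ge1/4$.

By (6) and $G\succeq I$, the variable $\sqrt Y$ is $2\sqrt{2\gamma}$-Lipschitz in the future innovations for each fixed design. By Lemma 3, under every policy and with probability at least $1-\delta$,
$$\sqrt Y\le\sqrt\tau+12\sqrt{2\gamma\ell}\le2\sqrt\tau,$$
provided $C_1$ is large. The left side of (21) then sums to at most $4\chi^2\tau=\eta^2$, and Lemma 2 completes the proof. □

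### 9.5 Proofs of Lemmas

The first lemma uses a basis of maximal volume, as in the construction of barycentric spanners [2].

**Lemma 1** *Let $p_0\ge p_1\ge\dots\ge p_J$ be functions with values in $[p_-,p_+]$, where $p_->0$. Suppose each is uniformly within $\iota$ of a fixed linear space of dimension at most $D'$, and $4(D'+1)\iota\le\gamma p_-$ with $0<\gamma<1$. If for each $i\ge1$ there is a point $x_i$ with $p_i(x_i)\le(1-\gamma)p_{i-1}(x_i)$, then*
$$J\le2D'\gamma^{-1}\log(p_+/p_-).$$

*Proof* Restrict all functions to $\{x_1,\dots,x_J\}$. Let the coordinates of $\varphi$ be a basis of the restricted linear space, whose dimension is $n\le D'$. Put
$$\Phi_i=\max_{a_1,\dots,a_n}\left|\det\left(\frac{\varphi(a_1)}{p_i(a_1)},\dots,\frac{\varphi(a_n)}{p_i(a_n)}\right)\right|>0.$$
Fix $i$ and a tuple that attains $\Phi_{i-1}$. By Cramer's rule, $\varphi(x_i)/p_{i-1}(x_i)$ is a combination of the vectors $\varphi(a_j)/p_{i-1}(a_j)$ with coefficients in $[-1,1]$.

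The nonnegative function $g=(p_{i-1}-p_i)/p_{i-1}$ is within $2\iota/p_-$ of a linear function of $\varphi/p_{i-1}$. Hence
$$\gamma\le g(x_i)\le\sum_jg(a_j)+2(n+1)\iota/p_-,$$
and so $\sum_jg(a_j)\ge\gamma/2$. It follows that
$$\Phi_i\ge\Phi_{i-1}\prod_j(1-g(a_j))^{-1}\ge e^{\gamma/2}\Phi_{i-1}.$$
On the other hand, $\Phi_J\le(p_+/p_-)^n\Phi_0$. □

**Lemma 2** *There is an absolute constant $c_1\in(0,1]$ such that the following holds with $\ell\ge1$, $\eta=c_1/\ell$ and $\delta=e^{-4\ell}$. Run one policy under laws $P$ and $P'$ for which $v_t$, given the past, is $\mathcal N(m_t,\varsigma_t^2)$ and $\mathcal N(m'_t,1)$ respectively. If $\sum_t(\varsigma_t^2-1)^2\le\eta^2$ always, and $P\big(\sum_t(m_t-m'_t)^2>\eta^2\big)=O(\delta)$, then $P\approx P'$.*

*Proof* Let $P''$ follow $P$ until the first step at which the running sum of $(m_t-m'_t)^2$ would exceed $\eta^2$, and follow $P'$ from that step on. The total variation distance between $P$ and $P''$ is $O(\delta)$.

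For the densities $f_1$ of $\mathcal N(a,1+x)$ and $f_0$ of $\mathcal N(0,1)$,
$$\int f_1^qf_0^{1-q}=\frac{(1+x)^{(1-q)/2}}{\sqrt{1+(1-q)x}}\exp\frac{q(q-1)a^2}{2(1+(1-q)x)}\le e^{Cq^2(a^2+x^2)}$$
whenever $|q|\ge1$ and $|qx|\le1/4$, with $C$ absolute.

Put $p=4\ell$ and $\mathcal L=dP''/dP'$. For $q\in\{p,1-p\}$, dividing $\mathcal L^q$ by the product of its one-step conditional moments gives a variable with mean 1 under $P'$. Therefore $\mathbb E'\mathcal L^q\le e^{2Cp^2\eta^2}\le2$ for small $c_1$.

By Hölder's inequality,
$$P''(A)\le2P'(A)^{1-1/p},\qquad P'(A)\le2P''(A)^{1-1/p}.$$
The result follows because $t^{1-1/p}\le e\max(t,\delta)$ for $t\in[0,1]$. □

The last lemma is Marton's transportation argument [14] applied with a causal coupling. Such couplings are used to compare stochastic programs in [3].

**Lemma 3** *Let $z$ be a standard normal vector. A policy chooses each element $x_t$ of a design $S$ from $z_1,\dots,z_{t-1}$. Suppose $f(S,z)$ is $\Lambda$-Lipschitz in $z$ for each fixed $S$, and every policy has $\mathbb P(f\le a)\ge1/4$. Then, for $0<\delta<1$, every policy has*
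$$\mathbb P\big(f>a+3\Lambda\sqrt{\log(1/\delta)}\big)\le\delta.$$

*Proof* It suffices to treat a deterministic policy $S(\cdot)$. Suppose the displayed event has probability $p>\delta$. Let $\nu$ be the law of $z$ conditioned on that event. Its relative entropy with respect to the standard normal law is $\log(1/p)$.

Talagrand's inequality holds for the increasing triangular map [22] (see also [3, Sect. 5.2]). That is, there is a map $\mathcal T$ whose $t$th coordinate depends only on $z_1,\dots,z_t$, such that
$$\mathcal T(z)\sim\nu\qquad\text{and}\qquad\mathbb E\|\mathcal T(z)-z\|^2\le2\log(1/p).$$
Thus $z\mapsto S(\mathcal T(z))$ is an admissible policy. Almost surely,
$$f(S(\mathcal T(z)),z)>a+3\Lambda\sqrt{\log(1/\delta)}-\Lambda\|\mathcal T(z)-z\|.$$
By Markov's inequality this policy has $\mathbb P(f\le a)\le2/9<1/4$, which is a contradiction. □
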